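# Optimal control of stochastic reaction networks with $f$-divergence cost and bounded utility at nearly linear simulation cost

Claude

*Autonomous unpublished manuscript*

## Abstract

With the Kullback–Leibler (KL) control cost, the optimal control of a stochastic reaction network can be computed by forward simulation, because the Cole–Hopf transformation linearizes the Hamilton–Jacobi–Bellman equation. For other $f$-divergence costs the equation remains nonlinear. We prove that efficient simulation is nevertheless possible. Consider a finite-horizon problem with bounded total reaction rate, and let $H$ be the rate bound times the horizon. Suppose that the total utility lies in a fixed bounded range, and that the reaction costs are regular and share one nonzero curvature, as they do for the $\chi^2$ cost. Then, for every $\gamma>0$, the value and the optimal rates at a given state can be computed to accuracy $\varepsilon$ from $H^{\gamma}\varepsilon^{-C}$ runs of the uncontrolled network. The exponent $C$ depends on $\gamma$, the costs and the utility range, but not on the network. The method locates the large jumps of the value function by a hierarchical search and treats only these jumps nonlinearly. Two lower bounds show that some growth with $H$ is unavoidable for non-KL costs, and that no polynomial bound holds when the curvatures differ.

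## I. Introduction

Populations of molecules, cells and infected hosts are commonly modeled as stochastic reaction networks, and many interventions amount to changing reaction rates in response to the current state. Realistic models have many species, so their states are far too numerous to list. Their trajectories, however, are easy to simulate. One would therefore like to obtain optimal controls from simulation alone.

Horiguchi and Kobayashi [1] formulated this control problem and identified the $f$-divergences between reaction fluxes as its natural costs. For the KL divergence they linearized the Hamilton–Jacobi–Bellman (HJB) equation and expressed the value as an average over uncontrolled trajectories, in the tradition of path integral control [2–4]. They named two obstacles to wider use: the need for scalable algorithms, and the loss of the linearization for other $f$-divergences.

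General sampling methods for nonlinear Bellman equations avoid listing the states [5–10]. To our knowledge, none of their guarantees is polynomial in the horizon. For a reaction network the relevant horizon is the number $H$ of reaction events, which grows with the population size, so the dependence on $H$ is decisive.

Here we show that exact linearization is not needed. We assume a finite horizon, a bounded total rate, a fixed utility range, and regular costs with a common nonzero curvature. We then solve the nonlinear problem with $H^{\gamma}\varepsilon^{-C}$ uncontrolled runs for any $\gamma>0$, regardless of the number of species. As a function of $H$, this is almost the cost of the KL formula.

The reason is specific to jump processes. Such costs agree with a multiple of the KL cost to second order, so the remaining nonlinearity is concentrated on the few reactions that change the value appreciably. A given trajectory can conceal these reactions, but their total contribution can still be sampled without bias.

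## II. Optimal control by sampling

### A. Stochastic reaction systems with $f$-divergence cost

The state $n$ is a vector of particle counts. Each reaction $r$ in a finite set $R$ changes $n$ to $n+s_r$ and has uncontrolled flux $a_r(n)=k_r^0h_r(n)$. The controller multiplies this flux by $x_r\ge0$ and pays $\sum_r a_r(n)f_r(x_r)$ per unit time, where $f_r$ is convex and $f_r(1)=\min f_r=0$. It maximizes the expectation of
$$U_T(n(T))+\int_0^T U(n(t))\,dt$$
minus the accumulated cost. The weight given to the utility is absorbed into $U$ and $U_T$.

Write $\varphi_r(y)=\sup_{x\ge0}[xy-f_r(x)]$. The value function solves the HJB equation [1]
$$-\partial_tV_t(n)=U(n)+\sum_r a_r(n)\,\varphi_r\big(V_t(n+s_r)-V_t(n)\big),\qquad V_T=U_T. \tag{1}$$
The optimal multiplier is $x_r^\dagger=\varphi_r'(V_t(n+s_r)-V_t(n))$.

The KL cost with weight $1/\theta$ gives $\varphi(y)=(e^{\theta y}-1)/\theta$. In that case $e^{\theta V}$ is an expectation under the uncontrolled dynamics.

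### B. Formulation of the sampling problem

Fix $B>0$ and a finite family $\Phi$ of functions. We make three assumptions.

**(A1)** $\sum_ra_r(n)\le\Lambda$ at all reachable states. We put $H=\Lambda T$ and take $H\ge2$.

**(A2)** $U,U_T\ge0$ and $\sup U_T+T\sup U\le B$.

**(A3)** Each $\varphi_r$ belongs to $\Phi$. Each $\varphi\in\Phi$ has a nonnegative Lipschitz derivative on $[-B,B]$, which is positive on $[0,B]$. Moreover $\varphi(0)=0$, $\varphi'(0)=1$, and for some constants $\theta$ and $L$,
$$|\varphi''(y)-\theta|\le L|y|\quad\text{for almost every }y\in[-B,B].$$

We call $\theta$ the *curvature* of $\varphi$. Assumption (A3) holds with $\theta=1/f''(1)$ if $f$ is $C^3$ on $(0,\infty)$, $f''$ is bounded away from zero on bounded sets, and $f'(\infty)>B$. The KL, $\chi^2$ and Jeffreys costs thus qualify for every $B$. In particular, the optimal control may switch reactions off completely. A reaction that cannot be controlled has $\varphi(y)=y$ and curvature zero.

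An algorithm accesses the problem through *calls*. A call either evaluates a utility at a state, or draws reaction $r$ with probability $a_r(n)/\Lambda$, with no reaction otherwise. A *run* is a sample path of the uncontrolled network on a fine time grid, started from a specified time and state. It takes $O(H)$ calls on average and at most one evaluation of $U_T$. An algorithm has *accuracy* $\varepsilon$ if its output is within $\varepsilon$ of $V_0(n)$ with probability at least $2/3$.

### C. Optimal control without exact linearization

**Theorem 1.** *Assume (A1)–(A3), and suppose that all members of $\Phi$ have the same curvature $\theta\ne0$. For every $\gamma\in(0,1]$ there is $C=C(B,\Phi,\gamma)$ with the following property. For every $\varepsilon\in(0,1/10]$ and every initial state, a randomized algorithm achieves accuracy $\varepsilon$ with at most*
$$H^{\gamma}\varepsilon^{-C}\ \text{runs}\qquad\text{and}\qquad H^{1+\gamma}\varepsilon^{-C}\ \text{calls}.$$

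The bounds do not involve the numbers of species, reactions or states. The remaining work consists of polynomially many arithmetic operations and evaluations of $\varphi_r$, $\varphi_r'$, $\exp$ and $\log$. Two values determine an optimal multiplier to accuracy $O(\varepsilon)$, and this yields a controller.

**Corollary.** *For the control problem of Sec. II A, under the assumptions of Theorem 1, a feedback control whose expected objective is within $\varepsilon$ of optimal can be executed with an expected number of calls polynomial in $H/\varepsilon$.*

Appendices A–D contain the proofs.

### D. Locating the nonlinearity

After the substitution $Z=e^{\theta V}$, Eq. (1) is linear up to a term that is cubic in the jumps of $Z$. The expected sum of the squared jumps is bounded independently of $H$. Discarding the cubic term at jumps smaller than $\delta$ therefore causes an error of only $O(\delta)$. We use Newton's method, with linearizations that involve only the larger jumps.

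The difficulty is to find these jumps. Inspecting every event would multiply the cost by $H$ at each Newton step. Bisection can miss a jump that is undone shortly afterwards.

We use the fact that a large jump remains visible at the end of a time block with a probability that is bounded below independently of $H$. Each detected jump is weighted by an unbiased estimate of the reciprocal of that probability. Jumps that would cancel an earlier displacement are found by simulating the relevant sub-block again.

A search with $k$ levels on a grid of $m$ steps costs $m^{1/k}$, times a factor that does not depend on $m$. We use many levels in the early, coarse Newton steps and few in the late, accurate ones. This keeps the product of the costs polynomial.

### E. Choice of the control cost function

For a single weighted KL cost, $O(\varepsilon^{-2})$ runs suffice for all $H$. The next theorem shows that this property singles out the KL cost, and that the common curvature in Theorem 1 is necessary.

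**Theorem 2.** *Consider algorithms that work for all problems satisfying (A1)–(A3).*

*(a) Suppose that some $\varphi\in\Phi$ with curvature $\theta\neq0$ differs from $(e^{\theta y}-1)/\theta$ on $[-B,B]$. Then there is $\varepsilon>0$ such that, for all large $H$, accuracy $\varepsilon$ requires at least $\frac14\log_2H$ evaluations of $U_T$ in the worst case.*

*(b) Suppose that two members of $\Phi$ have different curvatures. Then for every $q$ there is $\varepsilon>0$ such that, for all large $H$, accuracy $\varepsilon$ requires at least $H^q$ evaluations of $U_T$ in the worst case.*

Both bounds hold for a known unimolecular mass-action network in which only $U_T$ is hidden (Appendix E). Thus, for a family $\Phi$ whose curvatures are not all zero, a number of calls polynomial in $H/\varepsilon$ is achievable exactly when the curvatures agree. Of the two non-KL costs studied numerically in [1], the quadratic cost falls on the polynomial side and the unequally weighted KL cost does not.

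### F. Controlling populations with many types

Consider a Moran process with $N$ individuals, $d$ types and reactions $A_i+A_j\to2A_i$ of flux $k_{ij}n_in_j/N$, where $k_{ij}\le1$. Award the utility $B$ if all types survive until time $T$, and use the $\chi^2$ cost. The HJB equation has $\binom{N+d-1}{d-1}$ components. For $NT\ge2$, Theorem 1 evaluates its solution at a state with $(NT)^{1+\gamma}\varepsilon^{-C}$ calls, for every $d$.

## III. Discussion

Under (A1)–(A3), the dependence of the sampling cost on $H$ is governed by the second-order behavior of the control cost. When the curvatures agree and are nonzero, the higher-order terms cost only a factor $H^\gamma$, although they can change the optimal control by an amount of order one.

The proof does not use convexity of $\varphi$, so it also covers risk-sensitive control. Replacing the expectation by $\alpha^{-1}\log\mathbb E\,e^{\alpha(\cdot)}$ replaces $\varphi(y)$ in Eq. (1) by $\varphi((e^{\alpha y}-1)/\alpha)$, whose curvature is $\theta+\alpha$. Theorem 1 applies whenever this function satisfies (A3) and $\alpha\ne-\theta$.

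Several limitations remain. First, the exponent of $1/\varepsilon$ is large and depends on $B$, so the algorithm as written is not a practical one. Whether the Monte Carlo exponent $2$ can be approached is open. Second, we do not treat first-exit problems or utilities whose range grows with the population. Large utilities are also an obstacle for the KL estimator, whose relative variance can be exponential in $B$. Finally, a gap remains between $\log H$ and $H^\gamma$ runs.

## Appendix A: Details about the value function

In Appendices A–D we assume the hypotheses of Theorem 1. Positive constants $C,c$ depend only on $B$ and $\Phi$, and in Appendix D also on $\gamma$.

Extend each $\varphi$ affinely outside $[-B,B]$. After enlarging $L$, we have on $\mathbb R$, for some constant $X\ge1$,
$$0\le\varphi'\le X,\qquad|\varphi''|\le L,\qquad|\varphi''(y)-\theta|\le L|y|.$$
By comparison, the solution of Eq. (1) stays in $[0,B]$, so the extension does not change it. We usually omit the reaction index.

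### 1. Time discretization

Take $m$ steps of length $\Delta=T/m$, and put $p=H/m$ and $\zeta=H^2/m$. We assume that $\zeta$ is below a small constant. In particular, $Xp\le1/2$.

A discrete state is $z=(i,n,w)$, where $w$ is the accumulated utility. Its successors are
$$z^r=(i+1,n+s_r,w+\Delta U(n)),\qquad z^0=(i+1,n,w+\Delta U(n)).$$
The uncontrolled chain moves to $z^r$ with probability $p_r=\Delta a_r(n)$, and otherwise to $z^0$. Only finitely many states are reachable. A step needs a reaction draw only with probability $p$, so a run takes $O(H)$ calls on average. At terminal states, where $i=m$, set $g=w+U_T(n)\in[0,B]$.

Write $Y^r=Y(z^r)$, $\nabla_rY=Y^r-Y^0$ and $\langle u\rangle=\sum_{r\in R}p_ru_r$. For $\beta\in[0,1]$, define $V_\beta$ by
$$V_\beta=V_\beta^0+\langle\varphi(\nabla V_\beta)\rangle,\qquad V_\beta=\beta g\ \text{ at terminal states}. \tag{2}$$
The recursion is monotone and commutes with adding constants. Hence it is nonexpansive in the supremum norm, and $0\le V_\beta\le B$.

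The time derivative of the solution of Eq. (1) is bounded by $C\Lambda$, and is therefore Lipschitz with constant $C\Lambda^2$. That solution, with $w$ added, thus satisfies Eq. (2) for $\beta=1$ up to $O(p^2)$ per step. The total discretization error is at most $C\zeta$.

### 2. An energy norm

For multipliers $x_r(z)\in[0,X]$, let $P^xY=Y^0+\langle x\nabla Y\rangle$. Let $G^xs(z)$ be the expected sum of $s$ over the nonterminal states visited by the chain $P^x$ started at $z$. We omit $x$ when $x\equiv1$, and we put $DY=Y-PY$. Define
$$\|Y\|=\max_{\rm terminal}|Y|+\max G|DY|,\qquad [u]=\big(\max G\langle u^2\rangle\big)^{1/2}.$$
Then $\|Y\|_\infty\le\|Y\|$, and the Cauchy–Schwarz inequality gives $\|G\langle uv\rangle\|\le[u][v]$. Operator norms below refer to $\|\cdot\|$.

**Lemma 1.** *For every $Y$,*
$$G^x\langle x(\nabla Y)^2\rangle\le2\|Y\|_\infty^2+4\|Y\|_\infty\,G^x|Y-P^xY|.$$
*Consequently $[\nabla Y]\le\sqrt6\,\|Y\|$ and $\|YY'\|\le C\|Y\|\|Y'\|$.*

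*Proof.* The successor $z^0$ has probability at least $1/2$, so the one-step variance satisfies
$$\tfrac12\langle x(\nabla Y)^2\rangle\le\operatorname{Var}^xY\le\langle x(\nabla Y)^2\rangle. \tag{3}$$
Also $P^x(Y^2)-Y^2\ge\operatorname{Var}^xY-2\|Y\|_\infty|Y-P^xY|$. Summing along the chain proves the first two claims. The third follows from Eq. (3) and
$$D(YY')=Y\,DY'+(PY')\,DY-\operatorname{Cov}(Y,Y').\qquad\square$$

**Lemma 2.** *Let $V=V_\beta$ and $x=\varphi'(\nabla V)$. Then $\|V\|\le C$, and every $Y$ satisfies*
$$\|Y\|\le C\Big(\max_{\rm terminal}|Y|+\max G|Y-P^xY|\Big). \tag{4}$$
*Moreover, $\|V_\beta-V_{\beta'}\|\le C|\beta-\beta'|$.*

*Proof.* We first show that, for a large constant $\kappa$,
$$\xi(e^{\kappa y}-1)-\kappa\varphi(y)\ge y^2\qquad\text{for }|y|\le B,\ \xi\in\{1,\varphi'(y)\}. \tag{5}$$
The left side is at least $\xi(e^{\kappa y}-1-\kappa y)-\kappa Ly^2/2$. Put $y_0=\min\{B,1/(6L)\}$ and take $\kappa\ge6L$.

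- For $y\ge0$ we have $\xi\ge c$, and the left side is at least $(c\kappa^2-\kappa L)y^2/2$.
- For $-y_0\le y<0$ we have $\xi\ge1/2$. Since $e^t-1-t\ge\min\{t^2,|t|\}/3$, the left side is at least $\kappa Ly^2/2$.
- For $y<-y_0$ we have $\varphi(y)\le-y_0/2$, and the left side is at least $\kappa y_0/2-X$.

This proves Eq. (5). Since $\langle\varphi(\nabla V)\rangle^2\le X^2p\langle(\nabla V)^2\rangle$, Eqs. (2) and (5) give, for small $p$,
$$P^\xi e^{\kappa V}-e^{\kappa V}\ge\tfrac12\langle(\nabla V)^2\rangle\qquad\text{for }\xi\equiv1\text{ and for }\xi=x.$$
Summing along each chain, and using $|x-1|\le L|\nabla V|$, we obtain
$$[\nabla V]\le C,\qquad[x-1]\le C,\qquad G^x\langle(x-1)^2\rangle\le C.$$
As $|DV|\le L\langle(\nabla V)^2\rangle/2$, it follows that $\|V\|\le C$.

To prove Eq. (4), put $s=Y-P^xY$ and normalize the bracket on its right side to $1$. The function $\mu=G|s|$ takes values in $[0,1]$ and satisfies
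$$\mu-P^x\mu=|s|-\langle(x-1)\nabla\mu\rangle.$$
At a fixed starting state let $Q=G^x\langle(\nabla\mu)^2\rangle$. By the Cauchy–Schwarz inequality, both $G^x|s|$ and $G^x|\mu-P^x\mu|$ are at most $1+C\sqrt Q$.

Lemma 1 and the inequality $1\le2x+4(x-1)^2$ now give $Q\le C+C\sqrt Q$. Hence $G^x|s|\le C$, and so $\|Y\|_\infty\le C$. Finally, $DY=s+\langle(x-1)\nabla Y\rangle$, so Lemma 1 gives
$$\|Y\|\le1+C[\nabla Y]\le C+C\|Y\|^{1/2}.$$
This proves Eq. (4). The last claim follows by applying Eq. (4) to $Y=\partial_\beta V_\beta$, which satisfies $Y=P^xY$ with terminal values $g$. $\square$

## Appendix B: Newton iteration on the large jumps

### 1. The transformed equation

Put $Z_\beta=e^{\theta V_\beta}$ and $F_\beta(z)=\mathbb E_z\,e^{\theta\beta g}$. One uncontrolled run gives a bounded unbiased estimate of $F_\beta(z)$. Define
$$\omega(\rho)=\theta\varphi(\theta^{-1}\log\rho)-(\rho-1),\qquad\chi(\rho)=\omega(\rho)-(\rho-1)\omega'(\rho),$$
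$$\ell_\rho Y=\omega'(\rho)\nabla Y+\chi(\rho)Y^0.$$
With $y=\theta^{-1}\log\rho$, we have $\omega''(\rho)=(\varphi''(y)/\theta-\varphi'(y))/\rho^2$. Therefore, on any fixed compact subinterval of $(0,\infty)$,
$$\omega(1)=\omega'(1)=0,\qquad|\omega''(\rho)|\le C|\rho-1|,\qquad|\ell_\rho Y|\le C(\rho-1)^2\|Y\|_\infty. \tag{6}$$
This is where the common curvature is used.

For $Z=Z_\beta$, let $\rho_r=Z^r/Z^0$ and $\mathcal KY=G\langle\ell_\rho Y\rangle$.

**Lemma 3.** *We have $\|Z_\beta\|\le C$ and $\|Z_\beta-Z_{\beta'}\|\le C|\beta-\beta'|$. Moreover,*
$$\|(I-\mathcal K)Z_\beta-F_\beta\|\le C\zeta,\qquad\|(I-\mathcal K)^{-1}\|\le C.$$

*Proof.* The first two bounds follow from Lemma 2, the product bound in Lemma 1 and the exponential series.

Equation (2) gives $Z=Z^0(1+\theta\langle\varphi\rangle)+O(p^2)$. Since $\ell_\rho Z=Z^0\omega(\rho)$, this reads $DZ=\langle\ell_\rho Z\rangle+O(p^2)$. Summing over $m$ steps proves the third bound.

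For the fourth, let $Y-\mathcal KY=E$ and write $Y=Zu$. Using $\rho(1+\omega'(\rho))=x$, we compute
$$PY+\langle\ell_\rho Y\rangle=Z^0\big(P^xu+\theta\langle\varphi\rangle u^0\big)=Z\,P^xu+O(p^2)\|u\|_\infty.$$
Hence $u-P^xu=DE/Z+O(p^2)\|u\|_\infty$, with terminal values $E/Z$. Equation (4) gives $\|u\|\le C\|E\|+C\zeta\|u\|$. For small $\zeta$ we conclude that $\|Y\|\le C\|E\|$. $\square$

### 2. A sparse linearization

**Lemma 4.** *Let $\|W-Z\|\le e$, where $e$ and $\delta>0$ are below a small constant. At each transition $(z,r)$, let $\hat u$ and $\hat v$ be random numbers within $\delta/8$ of $W^0$ and $W^r$, respectively. Define*
$$\hat\rho=\begin{cases}\hat v/\hat u&\text{if }|\hat v-\hat u|\ge\delta,\\1&\text{otherwise,}\end{cases}\qquad\widehat{\mathcal K}Y=G\langle\mathbb E\,\ell_{\hat\rho}Y\rangle.$$
*Then $|\hat\rho-1|\le C|\nabla W|$, and*
$$\|\widehat{\mathcal K}-\mathcal K\|\le C(e+\delta),\qquad\|(\widehat{\mathcal K}-\mathcal K)Z\|\le C(e^2+\delta).$$

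*Proof.* All ratios lie in a fixed compact subinterval of $(0,\infty)$. Put $\rho_W=W^r/W^0$. In the first case of the definition of $\hat\rho$ we have $|\nabla W|\ge3\delta/4$, and in the second we have $|\nabla W|\le5\delta/4$. In both cases,
$$|\hat\rho-\rho_W|\le C\min\{\delta,|\nabla W|\},$$
which implies the first claim.

Let $h=|\nabla Z|+|\nabla W|$ and $\xi=|\rho-\rho_W|$. Then $h\le C$ and $[h]\le C$. Also $\xi\le C(|\nabla(W-Z)|+e|\nabla Z|)$, so $[\xi]\le Ce$. By Eq. (6) and $\chi'=-(\rho-1)\omega''$,
$$|\ell_{\hat\rho}Y-\ell_\rho Y|\le C(\xi+\delta h)\big(|\nabla Y|+h\|Y\|_\infty\big).$$
This proves the operator bound.

Finally, $\ell_{\hat\rho}Z=Z^0\big(\omega(\hat\rho)+\omega'(\hat\rho)(\rho-\hat\rho)\big)$. Thus $\ell_\rho Z-\ell_{\hat\rho}Z$ is a Taylor remainder, and
$$|\ell_\rho Z-\ell_{\hat\rho}Z|\le Ch(\rho-\hat\rho)^2\le C(\xi^2+\delta h^2).\qquad\square$$

### 3. The iteration

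Let $K\ge1$ be a constant specified in the proof of Lemma 5. Let $\eta=1/j_0\le1/(2K)$, where $j_0$ is a large constant integer. Put
$$\beta_j=\min\{1,j\eta\},\qquad\eta_j=\eta\ \ (j\le j_0),\qquad\eta_{j+1}=K\eta_j^2\ \ (j\ge j_0),\qquad\delta_j=\eta_j^2.$$
Let $j_*$ be the first $j\ge j_0$ with $\eta_j\le c\varepsilon$. Choose $m=\lceil H^2/(c\,\delta_{j_*})\rceil$, with $c$ small. Then
$$\log(1/\delta_j)\le C2^j,\qquad2^{j_*}\le C\log(1/\varepsilon),\qquad m\le H^2\varepsilon^{-C}. \tag{7}$$

We construct deterministic functions $W_j$, starting from $W_0=1$. Given $W_j$, let $\mathcal K_j$ be the operator of Lemma 4 with $W=W_j$ and $\delta=\delta_j$. The law of $(\hat u,\hat v)$ is specified in Appendix D, and no constant depends on it.

Put $A_j=I-\mathcal K_j$. Note that $\mathcal K_0=0$. Define $S_0=I$ and, for $j\ge1$,
$$S_j=S_i\sum_{0\le l<\lceil\log_2(1/\delta_j)\rceil}(I-A_jS_i)^l,\qquad i=\min\{j-1,j_0\}. \tag{8}$$
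The next iterate is
$$W_{j+1}=F_{\beta_{j+1}}+\mathcal K_jS_jF_{\beta_{j+1}}. \tag{9}$$

**Lemma 5.** *For $j\le j_*$ we have $\|W_j-Z_{\beta_j}\|\le\eta_j$. For $j<j_*$,*
$$|DW_{j+1}|\le C\langle(\nabla W_j)^2\rangle. \tag{10}$$
*The operator $I+\mathcal K_jS_j$ is a noncommutative polynomial in $\mathcal K_0,\dots,\mathcal K_j$. Its degree is at most $C\log(1/\delta_j)$, and the absolute values of its coefficients sum to at most $\delta_j^{-C}$.*

*Proof.* We prove the first claim by induction, together with $\|I-A_jS_j\|\le\delta_j$. Both hold for $j=0$. The constants in this induction do not depend on $\eta$.

Let $Z$, $F$ and $\mathcal K$ correspond to $\beta_{j+1}$. Lemma 3 gives $\|W_j-Z\|\le C\eta_j$. For $j\ge1$, with $i$ as in Eq. (8), it also gives $\|W_i-Z\|\le C\eta$. By Lemma 4, $A_j$ and $A_i$ are within $C\eta$ of $I-\mathcal K$. For small $\eta$, their inverses are therefore bounded by $C$.

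For $j\ge1$ it follows that $\|S_i\|\le C$ and
$$\|I-A_jS_i\|\le\delta_i+C\eta\le1/2.$$
Summing the geometric series in Eq. (8) yields $\|I-A_jS_j\|\le\delta_j$ and $\|S_j\|\le C$.

Let $Y=S_jF$. Then $W_{j+1}=Y+(F-A_jY)$, and
$$A_j(Y-Z)=(A_jY-F)+\big(F-(I-\mathcal K)Z\big)+(\mathcal K_j-\mathcal K)Z.$$
The three terms on the right have norms $O(\delta_j)$, $O(\zeta)$ and $O(\eta_j^2+\delta_j)$. Thus $\|W_{j+1}-Z\|\le K\eta_j^2$ for a constant $K$ independent of $\eta$. We fix this $K$ and then choose $\eta$. Since $K\eta_j^2\le\eta_{j+1}$, the induction closes.

Next, $DW_{j+1}=\langle\mathbb E\,\ell_{\hat\rho}Y\rangle$ and $\|Y\|_\infty\le C$. Equation (10) follows from Eq. (6) and Lemma 4.

For $j\le j_0$, the polynomials $S_j$ have bounded degrees and bounded coefficient sums. The last claim then follows from Eq. (8). $\square$

## Appendix C: Sampling the large jumps

Fix $j<j_*$. In this appendix, a *measurement with tolerance $\tau$* returns a number within $\tau$ of $W_i(z)$, for a requested $i\le j$ and state $z$. Each measurement uses fresh randomness.

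### 1. Persistence of displacements

The functions $W_i$ need not be martingales. By Eq. (10), however, the drift of each is controlled by the fluctuations of its predecessor. We therefore monitor them together, through the vector
$$M=(W_0,\lambda W_1,\dots,\lambda^jW_j),$$
where $\lambda\le1/2$ is a small constant. Its Euclidean norm is at most $C$.

**Lemma 6.** *For any fixed state $z'$, the function $q=|M-M(z')|^2$ satisfies*
$$\tfrac14\langle|\nabla M|^2\rangle\le Pq-q\le2\langle|\nabla M|^2\rangle.$$
*Consequently:*

*(i) If $|M(z)-M(z')|\ge4\tau$, then at any fixed later time the chain started at $z$ satisfies $|M-M(z')|\ge3\tau$ with probability at least $c\tau^2$.*

*(ii) For any fixed partition of time into blocks $J$, the increments $\Delta_JM$ across the blocks satisfy $\sum_J\mathbb E|\Delta_JM|^2\le C$.*

*Proof.* Coordinate $i$ contributes $\lambda^{2i}(\operatorname{Var}W_i+O(|DW_i|))$ to $Pq-q$. By Eq. (10) and $DW_0=0$, the drift terms sum to at most $C\lambda^2\langle|\nabla M|^2\rangle$ in absolute value. Choose $\lambda$ with $C\lambda^2\le1/4$ and apply Eq. (3).

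In particular, $q$ is a bounded submartingale. In the situation of (i),
$$16\tau^2\le\mathbb Eq\le9\tau^2+C\,\mathbb P(q\ge9\tau^2).$$
For (ii), apply the upper bound on each block, with $z'$ its starting state. Then use $G\langle|\nabla M|^2\rangle\le C$, which follows from the lower bound. $\square$

### 2. The search

**Lemma 7.** *Let $k\ge1$, $b=\lceil m^{1/k}\rceil$ and $\tau_0=10^{-k}\lambda^j\delta_j/2$. From any state $z$ one can draw a state $\hat z$ and a weight $\hat w$ such that*
$$\mathbb E[\hat w\,Y(\hat z)]=\mathcal K_jY(z)\ \text{ for every }Y,\qquad\mathbb E\hat w^2\le C.$$
*The expected number of runs and measurements is at most $b\,\tau_0^{-Ck}$, and all tolerances are at least $\tau_0/4$.*

*Proof.* We work with finite lists $\nu$ of weighted states. Write $\nu(Y)$ for the weighted sum of $Y$, and $|\nu|$ for the sum of the absolute weights.

**Lists of single steps.** For a step $z\to z^r$ with $r\in R$, draw the number $\hat\rho$ that defines $\mathcal K_j$. If $\hat\rho\ne1$, the list of the step gives weight $\omega'(\hat\rho)$ to $z^r$ and weight $\chi(\hat\rho)-\omega'(\hat\rho)$ to $z^0$, so that $\nu(Y)=\ell_{\hat\rho}Y$. The list is empty if $\hat\rho=1$ or no reaction occurs.

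For a time block $I$ and a starting state, let $\kappa_I(Y)$ and $\bar\kappa_I$ be the expected sums of $\nu(Y)$ and $|\nu|$ over the steps of $I$. For the whole remaining interval, $\kappa_I(Y)=\mathcal K_jY$. For every block and starting state,
$$\bar\kappa_I\le C[\nabla W_j]^2\le C_1,$$
where $C_1$ is a constant.

**The procedure.** The whole remaining interval is the block of depth $0$. Split each block into at most $b$ consecutive sub-blocks, so that the blocks of depth $k$ are single steps. Put $\tau_d=10^d\tau_0$.

Measurements with tolerance $\tau_0/4$ give any distance $|M(z)-M(z')|$ to within $\tau_0$. A path on a block of depth $d<k$ *passes* if a fresh measurement of the distance between its endpoints is at least $2\tau_d$.

The procedure $\mathrm{Find}$ takes a block $I$ of depth $d$ and an uncontrolled path on it. If $d=k$, it returns the list of that step. If $d<k$ and the path does not pass, it returns the empty list. Otherwise it treats each sub-block $J$ as follows.

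1. Measure the distance between the states of the path at the start of $I$ and at the start of $J$.
2. If the result is below $5\tau_d$, keep the given path on $J$, and call its state at the *end* of $J$ the pivot. Otherwise, draw an independent path on $J$ from the same starting state, and call that *starting* state the pivot. The given path on $I$ is left unchanged.
3. Apply $\mathrm{Find}$ to $J$ and the path selected in step 2, obtaining $\nu_J$.
4. If $\nu_J$ is nonempty, repeatedly draw independent continuations from the pivot to the end of $I$, until the resulting path on $I$ passes. Let $t_J$ be the number of trials, and append $t_J\nu_J$ to the output.

**Probability of passing.** A nonempty output at depth $d$ implies that the endpoints are at distance at least $\tau_d$. For $d<k$ this follows from the test. For $d=k$, it follows from $|\nabla_rW_j|\ge3\delta_j/4$ and
$$|W_j(z)-W_j(z^0)|\le Cp\le\delta_j/4.$$

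Suppose that $\nu_J$ is nonempty. In the first case of step 2, the pivot is at distance at least $10\tau_d-6\tau_d=4\tau_d$ from the start of $I$. In the second case, its distance is at least $5\tau_d-\tau_0\ge4\tau_d$. By Lemma 6(i), each trial in step 4 passes with probability
$$\pi\ge\pi_0:=c\tau_0^2.$$

**Absence of bias.** For the analysis, perform steps 1–4 whether or not the given path passes, and multiply the output by the indicator that it passes.

Condition on the given path up to the pivot, on the measurement in step 1, and on $\nu_J$. In both cases of step 2, the rest of the given path is an ordinary uncontrolled continuation from the pivot. It therefore passes with the same probability $\pi$ as a trial. The count $t_J$ is independent of that event and has mean $1/\pi$. The two factors cancel.

Conditional on its starting state and on step 1, the path selected on $J$ is an ordinary uncontrolled path. Induction from depth $k$ to depth $0$ therefore gives
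$$\mathbb E\,\nu_I(Y)=\kappa_I(Y),\qquad\mathbb E|\nu_I|=\bar\kappa_I.$$

**Second moment.** We show that $\mathbb E|\nu_I|^2\le\sigma_d\,\bar\kappa_I$ at depth $d$. This holds with $\sigma_k=C$.

Put $\xi_J=t_J|\nu_J|$, so that $|\nu_I|\le\sum_J\xi_J$. Conditional on the path up to the start of $J$ and on the treatment of all earlier sub-blocks,
$$\mathbb E\xi_J\le\pi_0^{-1}\bar\kappa_J,\qquad\mathbb E\xi_J^2\le2\pi_0^{-2}\sigma_{d+1}\bar\kappa_J.$$
After $J$ has been treated, the conditional mean of the sum of all later terms is at most $\pi_0^{-1}C_1$. Expanding the square, we may take
$$\sigma_d=2\pi_0^{-2}(\sigma_{d+1}+C_1).$$
Hence $\sigma_0\le\tau_0^{-Ck}$.

**Work.** Imagine that the recursion visits every block. By induction on the depth, the path selected on each block has the law of the uncontrolled chain from $z$ restricted to that block. By Lemma 6(ii), at each depth the expected number of blocks whose endpoints are at least $\tau_0$ apart is at most $C\tau_0^{-2}$.

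Only these blocks can pass or return a nonempty list. A passing block requires $O(b)$ runs and distance measurements for its sub-blocks. A nonempty list requires at most $\pi_0^{-1}$ trials on average. The expected total is therefore at most $Ckb\,\tau_0^{-4}$. Each distance takes $2(j+1)\le C/\tau_0$ measurements.

**Reduction to one state.** Average $\lceil\sigma_0\rceil$ independent outputs of $\mathrm{Find}$ on the whole interval. The resulting list $\bar\nu$ is unbiased, and $\mathbb E|\bar\nu|^2\le C_1^2+C_1$. Choose one entry with probability proportional to its absolute weight. Return its state, with weight $|\bar\nu|$ times the sign of that entry. If the list is empty, return weight zero. $\square$

## Appendix D: Cost of the algorithm

### 1. Proof of Theorem 1

**Estimating the iterates.** Suppose that the samplers of Lemma 7 are available for $\mathcal K_0,\dots,\mathcal K_j$. Expand Eq. (9) into monomials, and choose one with probability proportional to the absolute value of its coefficient. Apply its samplers in succession, and finish with one run to estimate $F_{\beta_{j+1}}$. Multiply by the sampled weights, and by the coefficient divided by its selection probability.

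This gives an unbiased estimate of $W_{j+1}(z)$. Each weight has conditional second moment at most $C$. By Lemma 5, the estimate has second moment at most $\delta_j^{-C}$ and uses at most $C\log(1/\delta_j)$ sampler draws.

**Measurements.** For $i\le j$, a median of means of $\delta_j^{-C}\tau^{-2}\log(1/\varrho)$ such estimates is within $\tau$ of $W_i(z)$, except with probability $\varrho$. We first analyze an idealized algorithm in which every inaccurate result is replaced by the exact value. Its measurements always meet their tolerances.

These measurements specify the law of $(\hat u,\hat v)$, and hence $\mathcal K_j$, $W_{j+1}$ and the estimator of $W_{j+1}$, in that order. All the preceding lemmas apply to this construction.

**Choice of the search depths.** At stage $j$, apply Lemma 7 with
$$k_j=\lceil8/\gamma\rceil(j_*-j)^2.$$
Let $\mathcal C_j$ be the largest expected number of runs and measurements, including all nested ones, needed for one draw of that sampler. Then
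$$\mathcal C_j\le\Gamma_j\Big(1+\max_{i<j}\mathcal C_i\Big),\qquad\Gamma_j=m^{1/k_j}\Big(\frac{10^{k_j}}{\lambda^j\delta_j}\Big)^{Ck_j}\log\frac1\varrho.$$
We have $\sum_j1/k_j\le\gamma/4$. By Eq. (7),
$$\sum_{j<j_*}k_j\Big(k_j+j+\log\frac1{\delta_j}\Big)\le Cj_*^5+C\sum_{j<j_*}(j_*-j)^22^j\le C\log\frac1\varepsilon.$$

Averaging $\varepsilon^{-C}$ estimates gives $W_{j_*}$ at the initial state to within $c\varepsilon$, with probability at least $0.99$. The expected total number of runs and measurements is at most
$$\varepsilon^{-C}\prod_{j<j_*}2\Gamma_j\le H^{\gamma/2}\varepsilon^{-C}\big(\log(1/\varrho)\big)^{j_*}, \tag{11}$$
where $C$ does not depend on $\varrho$. We output $\theta^{-1}$ times the logarithm of the average. By Lemma 5 and the discretization bound, its error is at most $\varepsilon$.

**Removing the idealization.** Put $u=\log(H/\varepsilon)\ge1$ and $\varrho=e^{-C'u}$. Since $j_*\le\log_2u+C$, the last factor of Eq. (11) is at most
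$$\exp\big[(\log_2u+C)\log(C'u)\big].$$
For a sufficiently large constant $C'$, the product of $\varrho$ and the bound (11) is below $0.01$ for all $u\ge1$. With probability at least $0.99$, therefore, no replacement occurs, and the actual algorithm coincides with the idealized one.

For this fixed $C'$, the same factor is at most $C(H/\varepsilon)^{\gamma/2}$. The idealized algorithm thus uses $H^\gamma\varepsilon^{-C}$ runs and $H^{1+\gamma}\varepsilon^{-C}$ calls on average. Stop the actual algorithm if either count exceeds $100$ times its bound, or if an operation is undefined. The total failure probability is at most $0.04$. $\square$

### 2. Proof of the Corollary

Propose reaction $r$ at rate $Xa_r(n)$. At a proposal at time $t$, estimate $y=V_t(n+s_r)-V_t(n)$. Theorem 1, repetition with medians, and clipping give $\hat y\in[-B,B]$ with
$$\mathbb E(\hat y-y)^2\le\frac{2\varepsilon}{LH}$$
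at polynomial cost. Accept the proposal with probability $\varphi_r'(\hat y)/X$. On average there are at most $XH$ proposals.

The resulting process has the feedback multipliers $\bar x_r=\mathbb E\varphi_r'(\hat y)$. By Eq. (1) and Dynkin's formula, its loss relative to the optimum is
$$\mathbb E\int_0^T\sum_ra_r\big[\varphi_r(y)-\bar x_ry+f_r(\bar x_r)\big]\,dt.$$
By Jensen's inequality and the identity $f(\varphi'(\hat y))=\hat y\varphi'(\hat y)-\varphi(\hat y)$, the bracket is at most $L\,\mathbb E(\hat y-y)^2/2$. The loss is therefore at most $\varepsilon$. $\square$

## Appendix E: Lower bounds

### 1. Tree networks

A single token passes through a sequence of gates. Gate $i$ has a cost from $\Phi$ and $k_i$ reactions $P_{i-1}\to P_i+A_{i,\sigma}$, each with rate constant $1/k_i$. The states form a tree. Take $\Lambda=1$, $T=H$ and $U=0$. Let $U_T=g$ at the leaves and $U_T=0$ elsewhere.

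Define $v=g$ at the leaves, and at inner nodes by
$$\sum_\sigma\varphi\big(v(\text{child }\sigma)-v\big)=0. \tag{12}$$
The solution is unique, lies between the smallest and largest values of the children, and is monotone in those values.

The difference $V_t-v$ solves a linear backward equation whose rates are the fluxes times secant slopes of $\varphi$. At each inner node some child has value at least $v$, and by (A3) its secant slope is at least $c$. The corresponding process therefore reaches a leaf in mean time at most $C\sum_ik_i$. By Markov's inequality,
$$|V_0-v|\le C\sum_ik_i/H. \tag{13}$$
For fixed $\varepsilon$, we may thus use $c\varepsilon H$ reactions and replace $V_0$ by $v$, with error at most $\varepsilon$.

### 2. Proof of Theorem 2(a)

For $p\in(0,1)$ and $a\in(0,B]$, let $v_1$ solve
$$p\,\varphi(a-v_1)+(1-p)\,\varphi(-v_1)=0,$$
and let $v_2=\theta^{-1}\log(pe^{\theta a}+1-p)$.

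Suppose that these always agreed. Then $\varphi(y)/\varphi(-y')$ would equal the corresponding KL ratio whenever $y,y'>0$ and $y+y'\le B$. Letting $y$ or $y'$ tend to zero would show that $\varphi$ is the KL function. Hence there are $a$ and a rational $p$ with $6\varepsilon:=|v_1-v_2|>0$.

Take $K$ even with $pK$ an integer. Use $\lfloor c\varepsilon H/K\rfloor$ gates, each with cost $\varphi$ and outcomes $\{0,\dots,K-1\}$. Divide them into windows of $w=\lfloor\sqrt H\rfloor$ gates, and choose one window uniformly. For each node at which this window begins, shift the outcomes inside the window by an independent uniform vector modulo $K$. Define two utilities from the shifted outcomes.

1. Set $g=a$ if the first outcome in the window is below $pK$, and $g=0$ otherwise.
2. Let the parities of the outcomes drive a simple random walk that starts at $pK$ and is absorbed at $0$ and $K$. Set $g$ equal to $a/K$ times its final position.

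The first utility has root value $v_1$.

For the second, let $W_\pm=(\theta\pm\eta)^{-1}\log\mathbb E[e^{(\theta\pm\eta)g}\mid\text{node}]$, with $\eta$ small. Two absorbed walks driven by the same steps remain ordered and keep their mean distance. Hence the increments of $W_\pm$ are $O(1/K)$. For $K$ large relative to $1/\eta$, (A3) makes $W_+$ a supersolution and $W_-$ a subsolution of Eq. (12). Therefore $W_-\le v\le W_+$.

The walk is absorbed except with probability at most $K^2/w$. Taking $\eta$ small, then $K$ large, then $H$ large, we bring the root value within $\varepsilon$ of $v_2$. By Eq. (13), an algorithm of accuracy $\varepsilon$ must distinguish the two utilities.

Fix the algorithm's internal randomness, and suppose that it makes $q\le\frac14\log_2H$ evaluations. Over all answer sequences in $\{0,a\}^q$, there are at most $q^22^q$ gates at which two leaves queried in the same execution first differ. There are at least $c'\sqrt H$ windows, with $c'>0$ independent of $H$. The chosen window therefore avoids these gates with probability $1-o(1)$.

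In that case, while the answers remain in $\{0,a\}$, each answer is either a repetition or an independent draw. The laws of a draw under the two utilities differ by at most $K^2/w$ in total variation. The laws of the transcripts thus differ by $o(1)$, which is a contradiction. $\square$

### 3. Proof of Theorem 2(b)

Let $\varphi_1$ and $\varphi_2$ have curvatures $\theta_1\ne\theta_2$. A *stage* consists of $K^2$ pairs of binary gates, followed by one gate with $2K$ outcomes and cost $\varphi_1$. The gates of a pair have costs $\varphi_1,\varphi_2$ and outcomes $u_1,u_2\in\{\pm1\}$.

We define random instances of types $b\in\{1,2\}$. An instance of height $0$ is a leaf, with utility $0$ for type 1 and a small constant $a_0$ for type 2.

An instance of height $d$ and type $b$ begins with a stage. Each node at which a pair begins carries an independent fair sign $\xi$, and we put $S=\sum\xi u_b$ along the path. Each node at the last gate carries an independent uniform permutation $\pi$ of $\{1,\dots,2K\}$. Its child $i$ is an independent instance of height $d-1$. That instance has type 2 if $\pi(i)\le K+S$, and type 1 otherwise.

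**The gap between the values.** By symmetry, the root value $v_{d,b}$ is deterministic. Let $a=|v_{d-1,1}-v_{d-1,2}|\le a_0$. By Eq. (12), the value at the last gate is
$$u(S)=v_{d-1,1}+\vartheta(S)\,(v_{d-1,2}-v_{d-1,1})+O(a^2),$$
where $\vartheta(S)$ is $(K+S)/(2K)$ clipped to $[0,1]$. For the fair walk of $K^2$ steps, the Paley–Zygmund inequality gives $\operatorname{Var}u\ge ca^2$, uniformly in $K$.

In type $b$, only gate $b$ of each pair affects the value. If its children have values $\bar v\pm h$, Eq. (12) gives
$$v=\bar v+\theta_bh^2/2+O(|h|^3).$$
Summing the increments of $v$ along the fair walk, we find
$$v_{d,b}=\mathbb Eu+\big(\theta_b/2+O(a)\big)\,\mathbb E\textstyle\sum h^2.$$
Summing the increments of $(v-\mathbb Eu)^2$ gives $\operatorname{Var}u=(1+O(a))\,\mathbb E\sum h^2$.

For small $a_0$, it follows that $|v_{d,1}-v_{d,2}|\ge ca^2$. At any fixed height $d$, the gap is therefore at least $5\varepsilon$, for some $\varepsilon>0$ independent of $K$. Choose $K=\lfloor c\sqrt{\varepsilon H/d}\rfloor$. By Eq. (13), accuracy $\varepsilon$ determines the root type with probability at least $2/3$.

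**Simulating one stage.** We answer queries about the types of the children of a stage, while rarely asking for the type $b$ of the stage itself.

Maintain signs $\xi^1,\xi^2$ for both possible types. When a query first passes a node with outcomes $(u_1,u_2)$, draw a fair sign $\varsigma$ and set $\xi^1=\varsigma u_1$ and $\xi^2=\varsigma u_2$. Draw each required $\pi(i)$ uniformly from the unused values. If both types give the same answer, return it, and otherwise ask for $b$. In any case, ask for $b$ at query $Q+1$, where $Q=\lceil\sqrt K\rceil$. For each fixed $b$, the answers have the correct law.

The increments of the two walks differ only at nodes where queried paths separate. During the first $Q$ queries, their endpoints therefore differ by at most $2Q$. Each such query forces us to ask for $b$ with conditional probability at most $2Q/K$. Hence the probability of asking is at most
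$$2Q/K+1/Q\le5/\sqrt K$$
times the expected number of queries to the stage.

Apply this simulation to all stages of height one. An algorithm for height $d$ becomes an algorithm for height $d-1$ with the same output law, and its expected number of queries is multiplied by at most $5/\sqrt K$.

After $d$ reductions, the algorithm must ask for the root type with probability at least $1/3$. The original algorithm therefore needs at least $(\sqrt K/5)^d/3$ evaluations, which is of order $H^{d/4}$. Taking $d>4q$ completes the proof. $\square$

## Appendix F: Previous studies

The control problem and its linearization for the KL cost are taken from Horiguchi and Kobayashi [1]. The linearization goes back to Fleming [2], Kappen [3] and Todorov [4]. Dvijotham and Todorov [11] enlarged the exactly linearizable class by pairing Rényi divergences with a matching risk sensitivity. Satoh, Kappen and Saeki [12] treated non-linearizable diffusion problems by iterating linear path integral problems. Our Newton iteration has the same outline.

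Sparse sampling [5] has a cost that is independent of the state space but exponential in the horizon. Multilevel Picard methods and their analogues for Bellman equations [6–8] are polynomial in $1/\varepsilon$ when the horizon or discount factor is fixed. SmoothCruiser [9] and its second-order refinement [10] linearize a smooth Bellman operator at a coarser estimate, an idea that we also use. For optimal stopping, Chen and Goldberg [13] obtained a cost polynomial in the horizon, with a degree that grows as $\varepsilon$ decreases. These works concern different or broader classes of problems. Theorem 1 uses the common curvature and the bounded utility to obtain a nearly linear dependence on the horizon together with a polynomial dependence on the accuracy.

The norm of Appendix A is a discrete version of the BMO norms used for exponential martingales [14]. Continuation in small increments of the terminal data follows Tevzadze's treatment of quadratic backward stochastic differential equations [15]. Estimating a reciprocal probability by counting trials is classical inverse sampling [16]. The reduction in the proof of Theorem 2(b) follows the conflict-based approach to composition in query complexity [17]. To our knowledge, the unbiased search of Appendix C and its use inside a Newton iteration are new.
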